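# An exact criterion for input-to-state stabilization, with locally linear bounds, of a nonlinear ODE cascaded with a Lipschitz semilinear parabolic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear ODE driven by the boundary trace of a semilinear parabolic equation on a smooth bounded domain of any dimension. The boundary has disjoint closed Robin and Dirichlet parts, and the control acts on an open subset of the latter. Additive disturbances enter the ODE, the domain and both boundary conditions. The reaction term is globally Lipschitz, whereas the ODE and the coupling terms are only locally Lipschitz. For input-to-state stability (ISS) with bounds that are linear near the origin, we prove that the cascade can be stabilized in the sup-norm if and only if the directly actuated ODE can. A smooth counterexample shows that the restriction on the bounds cannot be dropped. For globally Lipschitz systems, the decay rate of the ODE is preserved, its overshoot and fading-memory gain are recovered up to an arbitrarily small error, and the gain from the PDE disturbances to the ODE state is arbitrarily small. These results use sampled-data state feedbacks with memory, obtained by compactness. For the linear one-dimensional cascade of Bi, Zheng and Zhu, we also give an explicit static feedback.

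## 1. Introduction

An ODE whose input passes through a diffusion process is a basic model of boundary control. Krstic [10] stabilized linear cascades of this kind by backstepping, and their ISS with respect to disturbances in the ODE was obtained in [17]. Recently, Bi, Zheng and Zhu [3] considered

$$
\begin{aligned}
\dot X&=AX+Bu(0,t)+D, & u_t&=u_{zz}+b(z)u+c(z)u(0,t)+f,\quad 0<z<1,\\
u_z(0,t)&=qu(0,t)+d_0, & u(1,t)&=U+d_1 .
\end{aligned}\tag{1}
$$

They assume that $(A,B)$ is controllable, that $q>0$, and that $D,f,\dot d_0,\dot d_1$ are Hölder continuous in time. Their main theorem states that a static backstepping law makes (1) exponentially ISS in the sup-norm.

Bi, Zheng, Zhu and Zhang [4] then treated linear systems with coefficients analytic in time. They proved ISS in the $L^2$-norm and left nonlinear systems for future work. For nonlinear ODEs, Irscheid, Gehring, Deutscher and Rudolph [8] achieved asymptotic stabilization through a linear diffusion equation. Ben Abdallah and Dlala [2] obtained disturbance-to-state stabilization by output feedback for a class of nonlinear ODEs cascaded with a reaction-diffusion equation.

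These works give sufficient conditions for one-dimensional PDEs. We ask exactly when such a cascade can be input-to-state stabilized, and how much of the performance of the ODE is lost to the PDE. We allow a nonlinear ODE that need not be forward complete, a nonlinear Robin condition of arbitrary growth, and any space dimension. The reaction term is globally Lipschitz in $u$ and merely measurable in space and time. The contributions are as follows.

1. For ISS with bounds that are linear near the origin, the cascade is stabilizable if and only if the ODE is (Theorem 5.1). Without this restriction on the bounds, the equivalence is false (Proposition 6.3).
2. For globally Lipschitz systems, exponential ISS is attainable if and only if the undisturbed ODE satisfies an open-loop condition. The best attainable constants for $X$ are those of the directly actuated ODE (Theorem 5.2).
3. For (1), an explicit static law gives the estimate of [3] for stabilizable $(A,B)$, every real $q$, and bounded measurable data. It also makes the influence of the PDE on $X$ arbitrarily small (Theorem 5.3).

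Unlike the controllers of [3, 4], those in items 1 and 2 are sampled, have memory, and are not given in closed form. They use the full state and know the time dependence of the model in advance.

Several tools are borrowed. Approximate controllability by unique continuation and a fixed point is the method of Fabre, Puel and Zuazua [7]. Tracking of boundary traces for the linear heat equation is studied in [1]. We also use control with a guide (Krasovskii and Subbotin [9]), approximation of relaxed controls [16], and the zooming idea of Liberzon and Nešić [13]. They fit together because, over a step of length $\tau$, the disturbances move the trace by only $O(\sqrt\tau)$, however large the control is.

Section 2 formulates the problem and Section 3 constructs the controllers. Sections 4 and 5 treat well-posedness and stability. Section 6 gives examples and Section 7 concludes. Two proofs are placed in the appendices.

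**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the essential supremum of a function, or the norm of an operator. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For a state $Z=(X,u)$, let $\|Z\|=|X|+\|u\|$. For $d=(D,f,d_0,d_1)$, let $|d(t)|$ be the largest of the norms of its four components at time $t$. Given an initial time $t_0$, put

$$
\|d\|_I=\operatorname*{ess\,sup}_{s\in I}|d(s)|,\qquad \|d\|_{\mu,t}=\operatorname*{ess\,sup}_{t_0\le s\le t}e^{-\mu(t-s)}|d(s)|,
$$

and similarly for each component.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^n$ be a bounded connected smooth domain. Assume that $\partial\Omega$ is the union of two disjoint nonempty compact sets $\Gamma_0$ and $\Gamma_1$. Let $\omega\subset\Gamma_1$ be nonempty and relatively open, and let $E:C(\Gamma_0)\to\mathbb R^m$ be bounded, linear and onto. For instance, $E$ may be evaluation at $m$ distinct points. With $y(t)=u(\cdot,t)|_{\Gamma_0}$, consider

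$$
\begin{aligned}
\dot X&=F(t,X,Ey)+D,\\
u_t&=\Delta u+\phi(z,t,u)+g(z,t,X,y)+f&&\text{in }\Omega,\\
\partial_\nu u&=h(z,t,X,y)+d_0&&\text{on }\Gamma_0,\\
u&=U+d_1&&\text{on }\Gamma_1,
\end{aligned}\tag{2}
$$

where $U$ vanishes outside $\omega$. The state at the initial time $t_0\ge0$ is $Z_0=(X_0,u_0)\in\mathbb R^N\times L^\infty(\Omega)$. All inputs are measurable and bounded on bounded time intervals. We compare (2) with the directly actuated ODE

$$
\dot\xi=F(t,\xi,v)+D,\qquad \xi(t_0)=\xi_0. \tag{3}
$$

The following assumptions hold throughout.

- **(A1)** The function $\phi$ is measurable, $L$-Lipschitz in $u$, and $\phi(z,t,0)=0$.
- **(A2)** The functions $g,h$ are measurable in $(z,t)$ and vanish at $(X,y)=0$. For each $M$, they are $L_M$-Lipschitz in $(X,y)$ on $\{|X|+\|y\|\le M\}$.
- **(A3)** We have $F(t,0,0)=0$. On $\{|X|+|v|\le M\}$, the map $F$ is $L_M$-Lipschitz in $(X,v)$, and $|F(t,X,v)-F(t',X,v)|\le L_M|t-t'|(|X|+|v|)$.

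We call (2) *globally Lipschitz* if $L_M$ can be taken independent of $M$. Up to the sign of $d_0$, system (1) is such a system, with $\Omega=(0,1)$, $\Gamma_0=\{0\}$ and $\omega=\Gamma_1=\{1\}$.

**Solutions.** For bounded data, consider

$$
w_t=\Delta w+\psi,\qquad \partial_\nu w|_{\Gamma_0}=\psi_0,\qquad w|_{\Gamma_1}=\psi_1,\qquad w(0)=w_0
$$

on $\Omega\times(0,T)$. A solution is a bounded function such that

$$
-\iint w(\zeta_t+\Delta\zeta)=\int w_0\zeta(0)+\iint\psi\zeta+\iint_{\Gamma_0}\psi_0\zeta-\iint_{\Gamma_1}\psi_1\partial_\nu\zeta
$$

for all smooth $\zeta$ that satisfy the homogeneous boundary conditions and vanish at $t=T$. We use the following standard facts [11, 12].

- There is exactly one solution. It is weak-* continuous in time, and it is nonnegative if the data are.
- It is locally Hölder continuous on $(\Omega\cup\Gamma_0)\times(0,T]$, and on $\overline\Omega\times(0,T]$ if $\psi_1=0$. The local Hölder norms are bounded in terms of the sup-norms of the data.
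- If only $\psi$ is nonzero and $n+2<p<\infty$, then $\psi\mapsto w$ is bounded from $L^p$ into $W^{2,1}_p$. The latter space embeds compactly in $C(\overline\Omega\times[0,T])$.

For $0<t\le1$ we have

$$
\|w(t)\|\le\|w_0\|+\int_0^t\|\psi(s)\|\,ds+C\sqrt t\,\|\psi_0\|+\|\psi_1\|,\tag{4}
$$

$$
\|w(t)|_{\Gamma_0}\|\le\|w_0\|+\int_0^t\|\psi(s)\|\,ds+C\sqrt t\,(\|\psi_0\|+\|\psi_1\|).\tag{5}
$$

Both follow by comparison, and only the terms containing $\sqrt t$ need comment. Let $\ell\ge0$ be smooth and equal to the distance to $\Gamma_0$ near $\Gamma_0$. For $\tau\le1$, the function $\sqrt\tau e^{-\ell/\sqrt\tau}+Ct/\sqrt\tau$ is a supersolution for $\psi_0=1$, and we evaluate it at $t=\tau$. For $\psi_1=1$, use $\chi+t\|\Delta\chi\|$, where $\chi\ge0$ is smooth, equals $1$ on $\Gamma_1$, and vanishes near $\Gamma_0$.

Now fix $U$ and $d$, and truncate $F,g,h$ outside a large ball. By (4), the Picard map of (2) is Lipschitz in the sup-norm with constant $C\sqrt\tau$ on intervals of length $\tau\le1$. The truncated system therefore has a unique global solution. Its trace $y$ is continuous for $t>t_0$, and (5) gives $\limsup_{t\downarrow t_0}\|y(t)\|\le\|u_0\|$. Consequently, *(2) has a unique maximal solution, which continues as long as $|X|+\|y\|$ stays bounded.*

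**Definition 2.1.** A *causal controller* for (2) or (3) assigns a control to each initial time, initial state and disturbance. Disturbances that agree on $[t_0,t]$ must give controls that agree on $[t_0,t]$.

This class contains all well-posed static, dynamic, sampled and switched feedbacks. It even allows the disturbance to be measured.

**Definition 2.2.** A causal controller makes (2) *ISS in the sup-norm* if all solutions are global and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
\|Z(t)\|\le\beta(\|Z_0\|,t-t_0)+\gamma(\|d\|_{[t_0,t]})
$$

for all $t\ge t_0\ge0$, $Z_0$ and $d$. A causal controller makes (3) *ISS* if, likewise,

$$
|\xi(t)|+|v(t)|\le\beta(|\xi_0|,t-t_0)+\gamma(\|D\|_{[t_0,t]})\quad\text{for a.e. }t\ge t_0.\tag{6}
$$

In both cases, ISS is *regular* if $\beta(s,0)+\gamma(s)=O(s)$ as $s\to0$. It is *exponential* if $\beta(s,t)=Cse^{-\mu t}$ and $\gamma(s)=Cs$ for some $C,\mu>0$.

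## 3. Controller Design

### 3.1. One sampling step

We first steer the nominal equation

$$
\hat u_t=\Delta\hat u+\phi(z,t,\hat u),\qquad \partial_\nu\hat u|_{\Gamma_0}=0,\qquad \hat u|_{\Gamma_1}=U,\qquad \hat u(t_*)=u_*.\tag{7}
$$

Its trace $\hat y=\hat u|_{\Gamma_0}$ must follow a reference without peaking, and its state must be small at the end of the step.

**Proposition 3.1.** *Let $\tau,\eta\in(0,1]$, and let $r\in C([0,\tau];C(\Gamma_0))$ satisfy $r(0)=r(\tau)=0$. There is a constant $H$ with the following property. For all $t_*\ge0$, $S>0$ and $\|u_*\|\le S$, there is $U\in C_c^\infty(\omega\times(t_*,t_*+\tau))$ such that $\|U\|\le HS$, $\|\hat u(t_*+\tau)\|\le\eta S$, and*

$$
\|\hat y(t_*+s)-Sr(s)\|\le
\begin{cases}(e^L+\eta)S,&0<s<\eta\tau,\\ \eta S,&\eta\tau\le s\le\tau.\end{cases}
$$

The proof is in Appendix A. Finitely many references will suffice, by the next lemma. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$.

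**Lemma 3.2.** *For each $\eta>0$, there is a finite set $\mathcal R_\eta$ of continuous maps $[0,1]\to\mathbb B$, vanishing at $0$ and $1$, with the following property. For every measurable $v:[0,1]\to\mathbb B$, some $r\in\mathcal R_\eta$ satisfies*

$$
\Big|\int_0^1\big(G(v(s))-G(r(s))\big)\,ds\Big|\le\eta\operatorname{Lip}(G)\quad\text{for all Lipschitz }G:\mathbb B\to\mathbb R^N.
$$

*Proof.* Round $v$ to an $\eta/3$-net of $\mathbb B$ with $J$ points. Rearrange its level sets into consecutive intervals, which does not change the integral. Round the endpoints of these intervals to a grid of mesh at most $\eta/(6J)$, at a cost of at most $\eta/3$ in $L^1$. Only finitely many step functions arise. Approximate each within $\eta/3$ in $L^1$ by a continuous $\mathbb B$-valued map vanishing at $0$ and $1$. ∎

Fix a linear right inverse $E^+$ of $E$, and put $\Lambda=e^L+\|E^+\|+2$. The next result makes the disturbed cascade follow a trajectory of (3) over one step.

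**Proposition 3.3.** *Let $\bar S>0$ and $\varepsilon\in(0,1)$. For every sufficiently small $\tau\in(0,1]$, there is a constant $H$ with the following property. Let $(X_*,u_*)$ be a state at time $t_*$, and let $(\xi,v)$ solve*

$$
\dot\xi=F(t,\xi,v)+\hat D\quad\text{on }I=[t_*,t_*+\tau],\qquad \hat D=\frac{X_*-\xi(t_*)}{\tau}.
$$

*Let $S\le\bar S$ be an upper bound for $\|u_*\|$, $|\hat D|$, $|\xi|$ and $|v|$ on $I$. Then there is $U\in C_c^\infty(\omega\times(t_*,t_*+\tau))$, independent of $d$ and with $\|U\|\le HS$, such that whenever $\sigma:=S+\|d\|_I\le\bar S$, the solution of (2) exists on $I$ and*

$$
|X-\xi|\le\varepsilon\sigma,\qquad \|y\|\le\Lambda\sigma,\qquad \|u\|\le H\sigma\qquad\text{on }(t_*,t_*+\tau],\tag{8}
$$

$$
\|u(t_*+\tau)\|\le\varepsilon\sigma+\|d_1\|_I,\qquad \frac{|X(t_*+\tau)-\xi(t_*+\tau)|}{\tau}\le\varepsilon\sigma+\|D\|_I.\tag{9}
$$

*If (2) is globally Lipschitz, one may take $\bar S=\infty$.*

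*Proof.* Let $\eta\in(0,1]$. Below, $C$ depends on $\bar S$ only through the constants $L_M$, and it is independent of $\tau$ and $\eta$.

**Step 1:** Choose the control. Apply Lemma 3.2 to $s\mapsto v(t_*+\tau s)/S$, obtaining $r\in\mathcal R_\eta$. Take $U$ from Proposition 3.1 with the reference $E^+r(\cdot/\tau)$. Since $\mathcal R_\eta$ is finite, one constant $H$ serves for all $v$. If $S=0$, take $r=0$ and $U=0$. In both cases, $\|\hat y\|\le(\Lambda-1)S$.

**Step 2:** Compare with the nominal solution. We may assume $\sigma>0$. Since $|X_*|\le2S$, the solution satisfies $|X|<3\sigma$ and $\|y\|<\Lambda\sigma$ just after $t_*$. As long as these bounds hold, $F$, $g$ and $h$ are bounded by $C\sigma$. Hence

$$
|X-X_*|+|\xi-X_*|\le C\tau\sigma.\tag{10}
$$

The control cancels in the equation for $w=u-\hat u$. This function has zero initial value, a source bounded by $L|w|+C\sigma$, a flux bounded by $C\sigma$, and Dirichlet value $d_1$. By (4) and Gronwall's inequality, $\|w\|\le C\sigma$. Using (4) and (5) again gives

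$$
\|w\|\le C\sqrt\tau\,\sigma+\|d_1\|_I,\qquad \|y-\hat y\|\le C\sqrt\tau\,\sigma.\tag{11}
$$

For small $\tau$, these estimates give $|X|\le\frac52\sigma$ and $\|y\|\le(\Lambda-\frac12)\sigma$. By continuity, the solution exists and satisfies (10) and (11) on all of $I$. Also $\|\hat u\|\le e^L(1+H)S$. After enlarging $H$, we obtain (8) and the first bound in (9), provided $\eta$ and $\tau$ are small.

**Step 3:** Estimate the new mismatch. By the definition of $\hat D$,

$$
X(t_*+\tau)-\xi(t_*+\tau)=\int_I\big(F(t,X,Ey)-F(t,\xi,v)\big)\,dt+\int_ID\,dt.
$$

Freeze the first two arguments of $F$ at $(t_*,X_*)$ in both terms. By (A3) and (10), this costs at most $C\tau^2\sigma$. Next replace $Ey(t)$ by $Sr((t-t_*)/\tau)$. By Proposition 3.1 and (11), this costs at most $C(\eta+\sqrt\tau)\tau\sigma$. What remains of the first integral is at most $C\eta\tau\sigma$, by Lemma 3.2 with $G=F(t_*,X_*,S\,\cdot)$. Choosing $\eta$ and $\tau$ with $C(\eta+\sqrt\tau)\le\varepsilon$ proves the second bound in (9). ∎

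We fix one such control $U$ for each admissible set of data.

### 3.2. The feedback laws

Fix a causal controller that makes (3) ISS. Given a starting time $s_0$ and a step $\tau$, put $s_k=s_0+k\tau$. The *guide* $(\xi,v)$ is a simulated closed-loop trajectory of (3). It starts from $\xi(s_0)=X(s_0)$, and its disturbance is

$$
\hat D(t)=\hat D_k:=\frac{X(s_k)-\xi(s_k)}{\tau},\qquad s_k\le t<s_{k+1}.
$$

By causality, the guide on $[s_k,s_{k+1}]$ is known at time $s_k$. On that interval we apply the control of Proposition 3.3 for the state $Z(s_k)$. No disturbance is measured. It remains to choose the parameters.

**Controller I.** Suppose that (6) holds and is regular. We may assume $\gamma(s)\ge s$. For each *level* $R\in\{2^j:j\in\mathbb Z\}$, put

$$
\delta_R=\tfrac12\gamma^{-1}(R/8)\le R/16,\qquad S_R=R+\beta(R,0),
$$

and choose an integer $T_R\ge1$ with $\beta(R,T_R)\le R/8$. Apply Proposition 3.3 with some $\bar S\ge2S_R$ and some $\varepsilon\le\delta_R/(2S_R)$. Choose the step $\tau_R$ to be the reciprocal of an integer, and let $H_R$ be the resulting constant.

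Regularity gives $S_R\le CR$ and $\delta_R\ge R/C$ for $R\le1$. We therefore use the same $\bar S$, $\varepsilon$, $\tau_R$ and $H_R$ for all $R\le1$.

An *episode of level $R$* starts at a time $s_0$ with $\|Z(s_0)\|\le R$. It uses a new guide, the step $\tau_R$, and $S=S_R$. It ends with an *alarm* at the first time when one of the following occurs:

- $|X(t)|+\|y(t)\|$ reaches $(2\Lambda+3)S_R$;
- $t=s_k$ for some $k\ge1$, and $\max\{|\hat D_k|,\|u(s_k)\|\}>2\delta_R$.

If there is no alarm in $(s_0,s_0+T_R]$, the episode ends with a *success* at $s_0+T_R$.

After a success, the next level is $R/2$. After an alarm at time $t$, it is the least level not smaller than $\max\{2R,\|Z(t)\|\}$. If $Z_0\ne0$, the first level is the least one not smaller than $\|Z_0\|$.

If $Z_0=0$, we apply $U=0$ until either $|X|+\|y\|=1$, or $t-t_0$ is an integer and $Z(t)\neq0$. We then start from the nonzero state reached.

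**Controller II.** Suppose that (2) is globally Lipschitz. Apply Proposition 3.3 with $\bar S=\infty$ and a tolerance $\varepsilon'$. Use one guide for all $t\ge t_0$ and a fixed step $\tau$. On the $k$-th step, take for $S$ the least admissible bound, denoted by $S^k$. The resulting control is $C^\infty$.

## 4. Well-posedness Analysis

**Theorem 4.1.** *Under either controller, (2) has a unique solution on $[t_0,\infty)$ for every initial state and disturbance. Each bounded time interval contains only finitely many sampling times and alarms.*

The proof rests on three properties of an episode.

**Proposition 4.2.** *There are $\alpha\in\mathcal K_\infty$, with $\alpha(R)=O(R)$ as $R\to0$, and a constant $C_0$ such that every episode of level $R$ is well defined, has positive length, and has the following properties.*

1. *Throughout the episode, $\|Z(t)\|\le\alpha(R)+C_0\|d\|_{[s_0,t]}$.*
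2. *At a success, $\|Z\|\le R/2$.*
3. *An alarm at time $t$ implies $\|d\|_{[s_0,t]}>\delta_R$.*

*Proof.* Suppose that no alarm has occurred up to and including $s_k$. Then $\|u(s_k)\|\le R$. Since $\hat D_0=0$, we also have $|\hat D_j|\le2\delta_R$ for all $j\le k$. By (6),

$$
|\xi(t)|+|v(t)|\le\beta(R,t-s_0)+R/8\le S_R\quad\text{for a.e. }t\in[s_0,s_{k+1}].\tag{12}
$$

So the control on $[s_k,s_{k+1}]$ is defined. The solution cannot blow up before an alarm, because $|X|+\|y\|$ stays bounded. The episode has positive length, because $\limsup_{t\downarrow s_0}(|X|+\|y\|)\le R$.

Put $M=(2\Lambda+3)S_R$. On each step, (4) and Gronwall's inequality give

$$
\|Z(t)\|\le M+e^L\big(R+CL_MM+H_RS_R+C\|d\|_{[s_0,t]}\big),
$$

where $C$ depends only on the domain. For $R\le1$, the constants $H_R$ and $L_M$ can be taken bounded, and $S_R\le CR$. This proves property 1.

At a success, (12) and continuity give $|\xi|\le R/4$. The absence of an alarm at that time gives $|X-\xi|\le2\delta_R$ and $\|u\|\le2\delta_R$. Since $4\delta_R\le R/4$, property 2 follows.

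Finally, suppose that $\|d\|_{[s_0,t]}\le\delta_R$. Setting $d=0$ after $t$ does not change the trajectory up to $t$. On each step we then have $\sigma\le2S_R$ and $\varepsilon\sigma\le\delta_R$. By (8), $|X|+\|y\|\le(2\Lambda+2)S_R$. By (9), $|\hat D_{k+1}|$ and $\|u(s_{k+1})\|$ are at most $2\delta_R$. So there is no alarm up to and including $t$, which proves property 3. ∎

*Proof of Theorem 4.1.* For Controller II, apply Proposition 3.3 on each step. Consider Controller I. The waiting phase for $Z_0=0$ is well posed, since $|X|+\|y\|\le1$ during it.

Fix $t$, and let $\bar d=\|d\|_{[t_0,t]}$. By property 3, an alarm in $[t_0,t]$ can occur only at a level $R<8\gamma(2\bar d)$. By property 1, the next level is at most

$$
\varrho(\bar d):=32\gamma(2\bar d)+2\alpha\big(8\gamma(2\bar d)\big)+2C_0\bar d.\tag{13}
$$

The levels used up to time $t$ are therefore bounded. There are at most $t-t_0$ successes, and each halves the level. Each alarm at least doubles it. Hence there are only finitely many episodes before $t$, each with finitely many steps. ∎

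## 5. Stability Assessment

The main result is the following equivalence.

**Theorem 5.1.** *Under (A1)–(A3), the following statements are equivalent.*

1. *Some causal controller makes the ODE (3) regularly ISS.*
2. *Some causal controller makes the cascade (2) regularly ISS in the sup-norm.*

*When they hold, statement 2 is achieved by Controller I, which measures only the state.*

*Proof.* Suppose that statement 2 holds. Given $(t_0,\xi_0,D)$, run the closed-loop cascade from $(\xi_0,0)$ with $f=d_0=d_1=0$, and put $v=Ey$. This defines a causal controller for (3), with $\xi=X$ and $|v|\le\|E\|\,\|u\|$. Statement 1 follows.

Conversely, suppose that statement 1 holds, and use Controller I.

**Step 1:** Nonzero initial state. Before the first alarm, the levels follow the schedule $R_1,R_1/2,R_1/4,\dots$, where $R_1\le2\|Z_0\|$ and level $R$ lasts for the time $T_R$. Let $\bar R(r,t)$ be the largest scheduled level after time $t$, over all first levels $R_1\le2r$.

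The function $\bar R$ is nondecreasing in $r$, nonincreasing in $t$, and at most $2r$. It is at most $\epsilon$ once $t$ exceeds the finite sum $\sum_{\epsilon<R\le2r}T_R$. Hence $\alpha\circ\bar R$ has a majorant $\beta_1\in\mathcal{KL}$. The function

$$
\tilde\beta(r,t)=\min\{\beta_1(r,t),(1+e^{-t})\alpha(2r)\}
$$

is another such majorant, and $\tilde\beta(r,0)=O(r)$.

Let $\bar d=\|d\|_{[t_0,t]}$. After the first alarm, every level used up to time $t$ is at most $\varrho(\bar d)$, by (13). In both cases, Proposition 4.2 gives

$$
\|Z(t)\|\le\tilde\beta(\|Z_0\|,t-t_0)+\alpha(\varrho(\bar d))+C_0\bar d.\tag{14}
$$

The last two terms form a $\mathcal K_\infty$ function of $\bar d$ that is $O(\bar d)$ near zero.

**Step 2:** Zero initial state. During the waiting phase, $U=0$ and $|X|+\|y\|\le1$. On a subinterval $[s,s+\tau]$ with $\tau\le1$, the ODE and (4) give

$$
\sup\|Z\|\le\|Z(s)\|+C\sqrt\tau\sup\|Z\|+C\bar d.
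$$

At any time in this phase, the state was zero at most one time unit earlier. Iterating with a fixed small $\tau$ therefore gives $\|Z\|\le C\bar d$. Step 1 applies from the end of the phase. Thus (14) holds for all $Z_0$ after we add $C\bar d+\tilde\beta(C\bar d,0)$ to its right-hand side. This term is again $O(\bar d)$ near zero. ∎

For globally Lipschitz systems, we can also identify the best constants. For $\mu>0$, put

$$
\mathcal N(t)=e^{-\mu(t-t_0)}\|Z_0\|+\|d\|_{\mu,t}.
$$

Since $\|d\|_{\mu,t}\le\|d\|_{[t_0,t]}$, the bound $\|Z\|\le C\mathcal N$ implies exponential ISS.

**Theorem 5.2.** *Let (2) be globally Lipschitz.*

*(a) Suppose that a causal controller for (3) gives, for some $\mu>0$ and all data,*

$$
|\xi(t)|\le M_0e^{-\mu(t-t_0)}|\xi_0|+\gamma_0\|D\|_{\mu,t},\qquad |v(t)|\le M_1\big(e^{-\mu(t-t_0)}|\xi_0|+\|D\|_{\mu,t}\big)\tag{15}
$$

*for a.e. $t$. Then, for every $\varepsilon>0$, Controller II with suitable parameters gives*

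$$
|X(t)|\le M_0e^{-\mu(t-t_0)}|X_0|+\gamma_0\|D\|_{\mu,t}+\varepsilon\mathcal N(t),\qquad \|u(t)\|\le C_\varepsilon\mathcal N(t).\tag{16}
$$

*(b) Conversely, if some causal controller for (2) gives (16), then some causal controller for (3) gives (15) with the constants $M_0+\varepsilon$ and $\gamma_0+\varepsilon$, and some $M_1$.*

*(c) Some causal controller makes (2) exponentially ISS in the sup-norm if and only if there are $T,M>0$ with the following property. For all $t_0$ and $\xi_0$, some measurable $v$ with $|v|\le M|\xi_0|$ steers (3) with $D=0$ to $|\xi(t_0+T)|\le|\xi_0|/2$.*

*Proof.* (a) Shift time so that $t_0=0$. The constants $C_1,C_2$ below depend only on $\mu,M_0,M_1,\gamma_0$. Put $P(t)=e^{\mu t}\mathcal N(t)$, which is nondecreasing, and

$$
a_k=\max_{j\le k}e^{\mu s_j}\max\{|\hat D_j|,\|u(s_j)\|\}.
$$

Applying (15) to the guide gives $e^{\mu s_k}S^k\le C_1(|X_0|+a_k)$. By (9),

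$$
\max\{|\hat D_{k+1}|,\|u(s_{k+1})\|\}\le\varepsilon'S^k+2\|d\|_{[s_k,s_{k+1}]}.
$$

Choose $\varepsilon'$ so that $e^\mu C_1\varepsilon'\le\frac12$. Then

$$
a_{k+1}\le\max\Big\{a_k,\ \tfrac12a_k+\big(\tfrac12+2e^\mu\big)P(s_{k+1})\Big\}.
$$

Since $a_0=\|u_0\|$, induction gives $a_k\le(1+4e^\mu)P(s_k)$. Therefore

$$
S^k+\|d\|_{[s_k,t]}\le C_2\mathcal N(t)\qquad\text{for }s_k\le t\le s_{k+1}.
$$

Apply (8) with the disturbance set to zero after $t$. We obtain

$$
|X(t)-\xi(t)|\le\varepsilon'C_2\mathcal N(t),\qquad \|u(t)\|\le HC_2\mathcal N(t).
$$

By (9), $|\hat D_j|\le\|D\|_{[s_{j-1},s_j]}+\varepsilon'C_2\mathcal N(s_j)$ for $j\ge1$. Hence

$$
\|\hat D\|_{\mu,t}\le e^{2\mu\tau}\|D\|_{\mu,t}+e^\mu\varepsilon'C_2\mathcal N(t).
$$

Insert this in the first inequality of (15). We get (16) with $\varepsilon$ replaced by

$$
\varepsilon'C_2(1+\gamma_0e^\mu)+\gamma_0(e^{2\mu\tau}-1).
$$

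This is at most $\varepsilon$ when first $\varepsilon'$ and then $\tau$ are chosen small.

(b) Put $v=Ey$, as in the proof of Theorem 5.1.

(c) For necessity, take $u_0=0$, $d=0$ and $v=Ey$, with $T$ large. For sufficiency, apply the given open-loop controls to (3) on successive intervals $[T_j,T_{j+1}]$ of length $T$, each computed from the current state. Gronwall's inequality gives

$$
|\xi(T_{j+1})|\le\tfrac12|\xi(T_j)|+C\|D\|_{[T_j,T_{j+1}]},
$$

and $|\xi(t)|+|v(t)|\le C(|\xi(T_j)|+\|D\|_{[T_j,t]})$ in between. Summing the geometric series yields (15) for every $0<\mu<(\ln2)/T$. Now apply (a). ∎

Theorem 5.2 covers the time-varying system of [4] and gives ISS in the sup-norm rather than the $L^2$-norm. Analyticity is not needed. It suffices that the ODE matrices be bounded and Lipschitz in time, that the other coefficients be bounded and measurable, and that a bounded gain make the ODE uniformly exponentially stable.

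For (1), the condition in (c) is stabilizability of $(A,B)$. In this case the performance of a linear ODE feedback is also recovered by a static law. For $a\in L^\infty(0,1)$, let $k_a$ be the backstepping kernel defined by (19) below, and put

$$
(\mathcal T_aw)(z)=w(z)+\int_0^zk_a(z,x)w(x)\,dx.
$$

**Theorem 5.3.** *In (1), let $b,c\in L^\infty(0,1)$ and $q\in\mathbb R$. Suppose that all eigenvalues of $A+BK$ have real part less than $-\mu<0$. For every sufficiently large constant $\lambda$, the feedback*

$$
U=\cosh(\sqrt\lambda)\,KX-\int_0^1k_b(1,x)u(x,t)\,dx-\int_0^1k_\lambda(1,x)(\mathcal T_bu)(x,t)\,dx\tag{17}
$$

*gives a well-posed closed loop, and*

$$
\|Z(t)\|\le C_\lambda\mathcal N(t),\qquad |X(t)-\xi(t)|\le C\lambda^{-1/4}\mathcal N(t).
$$

*Here $\dot\xi=(A+BK)\xi+D$, $\xi(t_0)=X_0$, and $C$ is independent of $\lambda$.*

The proof is in Appendix B.

## 6. Examples

**Example 6.1.** Let $b$ be bounded and measurable, and consider

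$$
\begin{aligned}
\dot X&=X^2+u(0,t)+D,& u_t&=u_{zz}+b(z,t)\sin u+f,\\
-u_z(0,t)&=u(0,t)^3+X^2+d_0,& u(1,t)&=U+d_1.
\end{aligned}
$$

The ODE is not forward complete, and the boundary flux is a superlinear source. The law $v=-\xi-\xi^2$ gives $\dot\xi=-\xi+D$, so it makes (3) regularly ISS. By Theorem 5.1, the cascade can be made ISS in the sup-norm.

**Example 6.2.** Let

$$
F(\xi,v)=\big(v,\ \operatorname{sgn}(\xi_1)\min\{|\xi_1|,|v|\}\big).
$$

This map is globally Lipschitz. Its range omits the points $(0,s)$ with $s\neq0$, so it violates Brockett's necessary condition [5] for static stabilization.

Apply $v=-\xi_1(t_0)$ for one time unit. This leads to a state $(0,a)$ with $|a|\le2|\xi_0|$. Then apply $v=-a$ and $v=a$ for one time unit each, which leads to the origin. By Theorem 5.2(c), every globally Lipschitz cascade (2) with this ODE can be made exponentially ISS.

The last example shows that the word "regularly" cannot be deleted from Theorem 5.1.

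**Proposition 6.3.** *Let $\Omega=(0,1)$, $\Gamma_0=\{0\}$, $Ey=y$ and $\phi=g=h=0$. There is a smooth autonomous $F:\mathbb R^2\times\mathbb R\to\mathbb R^2$ such that a smooth static feedback makes (3) ISS, but every global solution of (2) with $d=0$, $X_0\neq0$ and $u$ bounded satisfies $\inf_t|X(t)|>0$.*

*Proof.* **Step 1:** Describe the possible traces. Consider solutions of $w_t=w_{zz}$, $w_z(0,t)=0$ on $(0,1)\times(-1,2\pi+1)$ with $|w|\le1$. Let $\mathcal Y$ be the closure in $C[0,2\pi]$ of their traces at $z=0$.

Reflect $w$ evenly. On a parabolic cylinder of radius $\rho$, the interior estimate bounds $|w_t|$ at the vertex by $C\rho^{-2}\sup|w|$. Applying it $k$ times with $\rho=1/(2k)$ gives $|y^{(k)}|\le(4Ck^2)^k$ for $y\in\mathcal Y$. Thus $\mathcal Y$ is compact. By Taylor's formula, optimized in $k$, an element of $\mathcal Y$ that vanishes to infinite order at $t_*$ is $O(e^{-c/|t-t_*|})$ for some $c>0$.

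Let $\kappa(X)=\exp(-|X_1|^{-1/2})$, extended by zero at $X_1=0$. This function is smooth and globally Lipschitz. For $j\ge1$, consider the compact family

$$
\kappa_{j,\theta}(t)=\exp\big(-|2^{-j}\cos(t+\theta)|^{-1/2}\big),\qquad\theta\in[0,2\pi].
$$

Each member vanishes to infinite order at a zero of the cosine, but violates the decay bound above. The family therefore has a positive distance $\eta_j$ from $j\mathcal Y$ in $L^2(0,2\pi)$.

**Step 2:** Define the ODE. Choose a smooth nondecreasing function $\varsigma$ that is positive on $(0,\infty)$ and flat at $0$. Make the numbers $\varsigma_j=\varsigma(2^{1-j})$ so small that $e^{2\pi\varsigma_j}<2$ and

$$
\sqrt{2\pi\varsigma_j}+\sqrt{2\pi}\operatorname{Lip}(\kappa)(e^{2\pi\varsigma_j}-1)<\eta_j.\tag{18}
$$

A sum of smooth steps with rapidly decreasing heights has these properties. With $J$ the rotation by $\pi/2$, put

$$
F(X,v)=JX+\big((v-\kappa(X))^2-\varsigma(|X|)\big)X.
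$$

The feedback $v=\kappa(\xi)$ gives $\frac{d}{dt}|\xi|\le-\varsigma(|\xi|)|\xi|+|D|$ and $|v|\le\operatorname{Lip}(\kappa)|\xi|$. It therefore makes (3) ISS.

**Step 3:** Exclude convergence. Along a solution as in the statement, $X$ never vanishes, rotates with angular speed $1$, and satisfies

$$
\tfrac{d}{dt}\ln|X|=(y-\kappa(X))^2-\varsigma(|X|).
$$

Suppose that $\inf|X|=0$. For large $j$, let $t_j$ be the first time at which $|X|=2^{-j}$. Then $t_j\to\infty$, so we can fix $j\ge\sup|u|$ with $t_j>t_0+2\pi+1$.

Integrating backward from $t_j$ gives $2^{-j}\le|X|\le2^{-j}e^{2\pi\varsigma_j}$ on $[t_j-2\pi,t_j]$. It also gives

$$
\int_{t_j-2\pi}^{t_j}(y-\kappa(X))^2\,dt\le2\pi\varsigma_j.
$$

By (18), the translate of $y$ from this interval to $[0,2\pi]$ is at distance less than $\eta_j$ from some $\kappa_{j,\theta}$. But this translate belongs to $j\mathcal Y$, a contradiction. ∎

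## 7. Conclusion

Under (A1)–(A3), the parabolic equation is no obstacle to regular ISS: the cascade can be stabilized in the sup-norm exactly when the ODE can. For globally Lipschitz systems, the attainable estimates for $X$ agree as well, up to an arbitrarily small error. The constant $C_\varepsilon$ in the estimate for $u$ comes from compactness and is not quantified here.

Some growth restriction on $\phi$ is to be expected, since localized controls cannot prevent blow-up for certain slightly superlinear reaction terms [6]. We have not determined the optimal restriction, and we have not treated output feedback.

## Appendix A. Proof of Proposition 3.1

Shifting time and replacing $\phi(z,t,u)$ by $\phi(z,t,Su)/S$ preserves (A1). We may therefore take $t_*=0$ and $S=1$, provided that $H$ depends on $\phi$ only through $L$. Put

$$
Q=\Omega\times(0,\tau),\qquad \Sigma=(\Gamma_0\times[0,\tau])\cup(\overline\Omega\times\{\tau\}).
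$$

Let $\mathcal C$ be the space of continuous functions on $\Sigma$ that vanish on $\Gamma_0\times\{0\}$ and on $\Gamma_1\times\{\tau\}$. For $a\in L^\infty(Q)$, let $w[a,u_*,U]$ solve (7) with $\phi$ replaced by $a(z,t)u$.

We use the unique continuation theorem of Saut and Scheurer [14] in the following form. *Let $G\subset\mathbb R^n$ be open and connected, and let $a$ be bounded. If $\varphi\in W^{2,1}_{2,\mathrm{loc}}(G\times(0,\tau))$ solves $-\varphi_t=\Delta\varphi+a\varphi$ and vanishes on $O\times(0,\tau)$ for a nonempty open $O\subset G$, then $\varphi=0$.*

**Step 1:** For each $a$, the functions $w[a,0,U]|_\Sigma$ with $U\in C_c^\infty(\omega\times(0,\tau))$ are dense in $\mathcal C$.

Push $\Gamma_1$ outward by a small bump supported in $\omega$. This gives a smooth connected domain $\tilde\Omega\supset\Omega$ with boundary $\Gamma_0\cup\tilde\Gamma_1$, where $\Gamma_1\setminus\omega\subset\tilde\Gamma_1$. Choose a ball $O\subset\tilde\Omega\setminus\overline\Omega$. Define $\tilde Q,\tilde\Sigma,\tilde{\mathcal C}$ accordingly, and extend $a$ by zero.

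Fix $n+2<p<\infty$. Let $\mathcal S\psi$ solve $w_t=\Delta w+aw+\psi$ in $\tilde Q$ with zero initial and boundary data. The operator $\mathcal S$ is bounded from $L^p(\tilde Q)$ into the continuous functions on the closure of $\tilde Q$.

Let $\mathfrak m$ be a finite signed measure on $\tilde\Sigma$ that annihilates $\mathcal S\psi$ whenever $\psi$ vanishes outside $O\times(0,\tau)$. There is $\varphi\in L^{p'}(\tilde Q)$ such that

$$
\iint\varphi\psi=\int\mathcal S\psi\,d\mathfrak m\qquad\text{for all }\psi\in L^p(\tilde Q).
$$

By assumption, $\varphi=0$ on $O\times(0,\tau)$. For $\zeta\in C_c^\infty(\tilde Q)$, take $\psi=\zeta_t-\Delta\zeta-a\zeta$. Then $\mathcal S\psi=\zeta$ vanishes on $\tilde\Sigma$, so $-\varphi_t=\Delta\varphi+a\varphi$ in distributions. Iterating interior regularity and the Sobolev embedding gives $\varphi\in W^{2,1}_{2,\mathrm{loc}}$. Hence $\varphi=0$.

It follows that $\mathfrak m$ annihilates the whole range of $\mathcal S$. This range contains the smooth functions that vanish near $t=0$ and near $\tilde\Gamma_1$ and have zero normal derivative on $\Gamma_0$. They form an algebra that separates the points of $(\tilde\Omega\cup\Gamma_0)\times(0,\tau]$ and has no common zero there. By the Stone–Weierstrass theorem, $\mathfrak m$ annihilates $\tilde{\mathcal C}$.

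Now extend a given element of $\mathcal C$ by zero to $\tilde\Sigma$, and let $\epsilon>0$. By the Hahn–Banach theorem, it is within $\epsilon$ of some $\mathcal S\psi|_{\tilde\Sigma}$, where $\psi$ vanishes outside $O\times(0,\tau)$. In $Q$ we have $\mathcal S\psi=w[a,0,U']$, where $U'$ is the trace of $\mathcal S\psi$ on $\Gamma_1$.

The function $U'$ is continuous, vanishes outside $\omega$ and at $t=0$, and satisfies $|U'(\cdot,\tau)|\le\epsilon$. It is therefore within $2\epsilon$ of some $U\in C_c^\infty(\omega\times(0,\tau))$. By (4), replacing $U'$ by $U$ changes the solution by at most $2\epsilon e^{\|a\|}$. This proves the density.

**Step 2:** Select the control continuously. The set

$$
\mathcal P=\{(a,u_*):\|a\|\le L,\ \|u_*\|\le1\}
$$

is compact and metrizable in the weak-* topology. Choose a continuous $\chi:[0,\tau]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\eta\tau,\tau]$. Extend $r$ by zero to $\Sigma$, and define

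$$
\mathcal E(a,u_*,U)=\big(w[a,0,U]+\chi\,w[a,u_*,0]-r\big)\big|_\Sigma\in\mathcal C.
$$

For fixed $U\in C_c^\infty(\omega\times(0,\tau))$, this map is continuous on $\mathcal P$. To see this, let $(a_j,u_j)\to(a,u_*)$. By the regularity facts of Section 2, the functions $w[a_j,0,U]$ are bounded and equicontinuous on $\overline Q$. The functions $w[a_j,u_j,0]$ are bounded by $e^L$ and equicontinuous away from $t=0$.

In either case, a subsequence $w_j$ converges boundedly and pointwise in $Q$ to some $w$. Then $a_jw_j\to aw$ weak-*, and uniqueness identifies the limit. Equicontinuity gives the required uniform convergence.

By Step 1, each point of $\mathcal P$ has a neighborhood on which a single control gives $\|\mathcal E\|<\eta/2$. Take a finite subcover, with controls $U_i$, and a subordinate continuous partition of unity $\theta_i$. Since $\mathcal E$ is affine in $U$, the control

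$$
U(a,u_*)=\sum_i\theta_i(a,u_*)U_i
$$

gives $\|\mathcal E\|<\eta/2$ on all of $\mathcal P$. Put $H=\max_i\|U_i\|$. On $\Sigma$,

$$
w[a,u_*,U(a,u_*)]=r+\mathcal E+(1-\chi)\,w[a,u_*,0].
$$

This gives the required bounds for every linear equation with $\|a\|\le L$, with a margin of $\eta/2$.

**Step 3:** Pass to the semilinear equation. Suppose first that $\phi$ is $C^1$ in $u$. For fixed $u_*$, consider the map

$$
a\longmapsto\int_0^1\partial_u\phi\big(z,t,s\,w[a,u_*,U(a,u_*)]\big)\,ds.
$$

It sends the ball $\{\|a\|\le L\}$ into itself. It is weak-* continuous, by the pointwise convergence in Step 2 and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. At that point $aw=\phi(z,t,w)$, so $w$ solves (7).

For general $\phi$, mollify in $u$ at scale $\epsilon$ and subtract the value at $u=0$. The result satisfies (A1) and differs from $\phi$ by at most $2L\epsilon$. Use the control constructed for it. By (4), the two solutions differ by at most $2L\epsilon e^L$, which is less than $\eta/2$ for small $\epsilon$. ∎

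## Appendix B. Proof of Theorem 5.3

**Step 1:** Recall the backstepping transformation (see [15]). For $a\in L^\infty(0,1)$, successive approximations give a unique continuous solution on $[0,1]^2$ of

$$
G(x_1,x_2)=\frac12\int_0^{x_1}a+\frac12\int_0^{x_2}a+\int_0^{x_1}\!\!\int_0^{x_2}a(|s_1-s_2|)G(s_1,s_2)\,ds_2\,ds_1.\tag{19}
$$

It is symmetric. Put $k_a(z,x)=G\big(\frac{z+x}2,\frac{z-x}2\big)$. The Volterra operator $\mathcal T_a$ is boundedly invertible on $L^\infty$.

If $a$ is constant or belongs to $C_c^\infty(0,1)$, then $k=k_a$ satisfies $k_{zz}-k_{xx}=a(x)k$, $k_x(z,0)=0$ and $k(z,z)=\frac12\int_0^za$. Integration by parts gives

$$
(\mathcal T_aw)''=\mathcal T_a(w''+aw)+k_a(\cdot,0)w'(0),\tag{20}
$$

and $\mathcal T_a$ preserves $w(0)$ and $w'(0)$. Consequently, if $w_t=w_{zz}+aw+\psi$ and $w_z(0,t)=j(t)$, then $W=\mathcal T_aw$ satisfies

$$
W_t=W_{zz}+\mathcal T_a\psi-k_a(\cdot,0)j,\quad W_z(0,t)=j,\quad W(1,t)=w(1,t)+\int_0^1k_a(1,x)w\,dx.\tag{21}
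$$

This extends to bounded $a$ and bounded data. Indeed, approximate them boundedly and almost everywhere by smooth compactly supported functions. The kernels converge uniformly and the solutions converge boundedly and pointwise, so the weak formulation passes to the limit.

Now let $a=\lambda\ge1$. Then $k_\lambda\ge0$ by (19), and (20) gives $\mathcal T_\lambda\cosh(\sqrt\vartheta z)=\cosh(\sqrt{\lambda+\vartheta}\,z)$ for $\vartheta\ge0$. Evaluating and differentiating at $\vartheta=0$ gives the first two relations below. The third follows from them by the Cauchy–Schwarz inequality:

$$
\mathcal T_\lambda1=\cosh(\sqrt\lambda z),\qquad \mathcal T_\lambda z^2\le\lambda^{-1/2}\cosh(\sqrt\lambda z),\qquad \mathcal T_\lambda z\le\lambda^{-1/4}\cosh(\sqrt\lambda z).\tag{22}
$$

**Step 2:** Prove well-posedness. Take $t_0=0$. Let $\Theta\ge0$ solve the heat equation with Dirichlet value $1$ at $z=1$ and all other data zero. By (4) and comparison, a change of $U$ of unit norm on a short interval $[0,\tau]$ changes $X$ by $O(\tau)$. It changes $u$ pointwise by at most $\Theta+O(\sqrt\tau)$.

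Since $\|\Theta(t)\|_{L^1}\to0$ as $t\to0$, the right-hand side of (17) is a contraction in $U$ for small $\tau$. By linearity, $\tau$ does not depend on the data. The solution is therefore unique and global.

**Step 3:** Estimate the trace. Put $y=u(0,\cdot)$ and $w=\mathcal T_bu-KX$. By (21), $w_t=w_{zz}+\psi$ and $w_z(0,t)=j$, where

$$
j=qy+d_0,\qquad \psi=\mathcal T_b(cy+f)-k_b(\cdot,0)j-K\dot X.
$$

Moreover $w(0,t)=y-KX$, and (17) means that $(\mathcal T_\lambda w)(1,t)=d_1$. Fix $T>0$, and let

$$
M=\operatorname*{ess\,sup}_{0<t<T}e^{\mu t}\big(|X|+|y|+|d|\big).
$$

On $(0,T)$, the functions $\psi,j,d_1$ are bounded by $C_1Me^{-\mu t}$, with $C_1$ independent of $\lambda$. Define

$$
\Phi=C_1Me^{-\mu t}\big(3\lambda^{-1/4}-z-z^2\big).
$$

If $3\mu\lambda^{-1/4}\le1$, then $\Phi_t-\Phi_{zz}\ge|\psi|$ and $-\Phi_z(0,t)\ge|j|$. By (22),

$$
\mathcal T_\lambda\Phi\ge C_1Me^{-\mu t}\lambda^{-1/4}\cosh(\sqrt\lambda z)\ge0,
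$$

and this is at least $|d_1|$ at $z=1$. Set

$$
W^\pm=\mathcal T_\lambda(\Phi\pm w)+3\|w(\cdot,0)\|\,e^{-\sqrt\lambda t}\cosh\Big(z\sqrt{\lambda-\sqrt\lambda}\Big).
$$

By (21) and $k_\lambda\ge0$, we have $W^\pm_t-W^\pm_{zz}+\lambda W^\pm\ge0$, $W^\pm_z(0,t)\le0$ and $W^\pm(1,t)\ge0$. Also $W^\pm(\cdot,0)\ge0$, by (22) and the inequality $\sqrt\lambda-\sqrt{\lambda-\sqrt\lambda}\le1$. Comparison, applied to $e^{\lambda t}W^\pm$, gives $W^\pm\ge0$. At $z=0$, this reads

$$
|y-KX|\le3C_1\lambda^{-1/4}Me^{-\mu t}+C\|Z_0\|e^{-\sqrt\lambda t}.\tag{23}
$$

**Step 4:** Close the estimate. The difference $X-\xi$ starts from zero and satisfies

$$
\tfrac{d}{dt}(X-\xi)=(A+BK)(X-\xi)+B(y-KX).
$$

For $\sqrt\lambda\ge2\mu$, variation of constants and (23) give

$$
|X-\xi|\le C\lambda^{-1/4}(M+\|Z_0\|)e^{-\mu t}\qquad\text{on }[0,T].\tag{24}
$$

Since $|\xi|\le C\mathcal N$, (23) and (24) imply $M\le Ce^{\mu T}\mathcal N(T)+C\lambda^{-1/4}M$. Thus $M\le Ce^{\mu T}\mathcal N(T)$ for large $\lambda$. Inserting this in (24) proves the estimate for $X-\xi$ at time $T$.

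Finally, $W^\pm\ge0$ gives $\|\mathcal T_\lambda w(\cdot,T)\|\le C_\lambda\mathcal N(T)$. Inverting $\mathcal T_\lambda$ and $\mathcal T_b$ proves the estimate for $Z$. ∎

## References

[1] J. A. Bárcena-Petisco and E. Zuazua, Tracking controllability for the heat equation. *IEEE Trans. Automat. Control* 70 (2025).

[2] A. Ben Abdallah and M. Dlala, Disturbance-to-state stabilization by output feedback of nonlinear ODE cascaded with a reaction-diffusion equation. arXiv:2502.00411 (2025).

[3] Y. Bi, J. Zheng and G. Zhu, Input-to-state stabilization of an ODE cascaded with a parabolic equation involving Dirichlet-Robin boundary disturbances. arXiv:2602.09671 (2026).

[4] Y. Bi, J. Zheng, G. Zhu and J. Zhang, Input-to-state stabilization of a coupled ODE-PDE system with time-varying coefficients via composite boundary control. arXiv:2609.06599 (2026).

[5] R. W. Brockett, Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser (1983), 181–191.

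[6] E. Fernández-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000), 583–616.

[7] C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A* 125 (1995), 31–61.

[8] A. Irscheid, N. Gehring, J. Deutscher and J. Rudolph, Stabilizing nonlinear ODEs with diffusive actuator dynamics. *IEEE Control Syst. Lett.* 8 (2024), 1259–1264.

[9] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer (1988).

[10] M. Krstic, Compensating actuator and sensor dynamics governed by diffusion PDEs. *Systems Control Lett.* 58 (2009), 372–377.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS (1968).

[12] G. M. Lieberman, *Second Order Parabolic Differential Equations*. World Scientific (1996).

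[13] D. Liberzon and D. Nešić, Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Trans. Automat. Control* 52 (2007), 767–781.

[14] J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations. *J. Differential Equations* 66 (1987), 118–139.

[15] A. Smyshlyaev and M. Krstic, Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Trans. Automat. Control* 49 (2004), 2185–2202.

[16] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press (1972).

[17] Y.-L. Zhang, J.-M. Wang and D. Li, Input-to-state stability of an ODE-heat cascade system with disturbances. *IET Control Theory Appl.* 13 (2019), 191–202.
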